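# Convergence of ISTA and FISTA When Only the Sum Is Convex: A Damping Threshold for Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Yuan and Zeng proved the $O(1/k)$ rate of ISTA and the $O(1/k^2)$ rate of FISTA for the sum of a smooth $\rho_1$-strongly convex function and a $\rho_2$-semiconvex function, provided $\rho_1\ge\rho_2$. We study both algorithms without this inequality, assuming that the sum is convex. For ISTA, we prove convergence of the iterates and an $o(1/k)$ rate on the largest possible range of step sizes. For FISTA, we prove an explicit $O(1/k^2)$ bound whenever both terms can be made convex by moving a function with locally Lipschitz Hessian from one to the other. This covers every convex sum whose smooth term is $C^3$. The momentum is damped according to the variation of that Hessian, and a constant Hessian gives back the earlier theorem with its constant. With positive damping, the rate is $o(1/k^2)$ and the iterates converge. We also show that damping is necessary, that our condition has the right order near the classical momentum, and that a Hölder bound on the Hessian does not suffice.

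**Keywords:** ISTA, FISTA, semiconvex function, Bregman distance, damping, convergence rate.

## 1 Introduction

We consider the model

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\tag{1.1}$$

where $\nabla f$ is Lipschitz continuous with constant $\sigma>0$ and $g$ is proper and lower semicontinuous. The solution set $S$ is assumed nonempty, and $F^*$ is the optimal value. For a step size $\alpha>0$, put

$$T(y):=\arg\min_x\Big\{g(x)+\frac1{2\alpha}\|x-(y-\alpha\nabla f(y))\|^2\Big\}.\tag{1.2}$$

ISTA is the iteration $x_{k+1}=T(x_k)$. FISTA starts from $y_1=x_0$, $t_1=1$ and reads

$$x_k=T(y_k),\qquad t_{k+1}=\frac{\theta+\sqrt{\theta^2+4t_k^2}}2,\qquad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}),\tag{1.3}$$

with $\theta\in(0,1]$. The choice $\theta=1$ is that of Beck and Teboulle [4]. A smaller $\theta$ damps the momentum, as in [6, 15].

Motivated by penalties such as SCAD, Guo, Yuan and Zeng [9] studied the case where $f$ is $\rho_1$-strongly convex, $g$ is $\rho_2$-semiconvex and $\rho_1\ge\rho_2$. They proved the convergence and the $O(1/k)$ rate of ISTA. For FISTA with $\theta=1$, $\alpha\le1/\sigma$ and $\alpha\rho_2<1$, they obtained

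$$F(x_k)-F^*\le\frac{2(1-\alpha\rho_2)}{\alpha(k+1)^2}\|x_0-x^*\|^2,\qquad x^*\in S.\tag{1.4}$$

When $\rho_1\ge\rho_2$, moving $\frac{\rho_2}2\|\cdot\|^2$ from $f$ to $g$ makes both terms convex (see, e.g., [21]). The map $T$ is unchanged if $\alpha$ is replaced by $\alpha/(1-\alpha\rho_2)$. Later results for two convex terms therefore apply to this setting. They include $o(1/k^2)$ rates [1], convergence of the FISTA iterates [5, 6, 13], tight constants [18], and faster or optimal variants [12, 20, 21]. These results still require the convexity moduli of the two terms to have a nonnegative sum.

That requirement is much stronger than convexity of $F$. It compares the smallest curvature of $f$ with the most negative curvature of $g$, even if they occur at different points. In this paper we remove it. Our results are the following.

* If $F$ is convex, ISTA converges with rate $o(1/k)$ for all $0<\alpha<2/(\sigma+\rho_2)$, and this range is sharp (Theorem 4.1).
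* Suppose $f-q$ and $g+q$ are convex for some $q$ with locally Lipschitz Hessian. If $F$ is convex and $f\in C^3$, one can take $q=f$. A dimensionless number $\eta$, defined in (5.5), measures the variation of $\nabla^2q$. FISTA has an explicit $O(1/k^2)$ bound whenever $\theta(1+2\eta)^2\le1$ (Theorem 5.1). This is our main result, and its case $\eta=0$ contains (1.4). The iteration never evaluates $q$.
* For any $\rho_1<\rho_2$, no uniform $O(1/k^2)$ bound holds once $\eta$ is allowed to exceed $25(1-\theta)/\theta$ (Theorem 6.1). For $\theta\in[1/2,1]$, the threshold for $\eta$ thus lies between $(1-\theta)/4$ and $50(1-\theta)$.

Two other lines of work are close to ours. First, accelerated extragradient methods, which go back to Monteiro and Svaiter [16], attain $O(1/k^2)$ for convex sums with a nonconvex smooth term; see Kovalev et al. [14]. They need no assumption on the Hessian, but they evaluate $\nabla f$ twice per iteration and give no information about (1.3). Our contribution concerns FISTA itself, not the order of the oracle complexity.

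Second, we view $T$ as a Bregman proximal gradient step [2, 7]. Such steps cannot be accelerated in general [8]. The accelerated schemes of [10, 11] use additional properties of the kernel, including a Lipschitz Hessian in [11]; see also [22]. Their subproblems put a varying weight on the Bregman term, so in our setting they do not reduce to (1.2).

Section 2 collects preliminaries, and Section 3 introduces the functions $q$. Sections 4 and 5 treat ISTA and FISTA. Section 6 proves the sharpness result, and Section 7 concludes. The appendix shows how to select $\theta$ when $\eta$ is unknown.

## 2 Preliminaries

**Definition 2.1.** A function $g$ is $\rho_2$-semiconvex if $g+\frac{\rho_2}2\|\cdot\|^2$ is convex.

Throughout, **$F$ is convex**, while $f$ and $g$ need not be. Since $\frac\sigma2\|\cdot\|^2-f$ is convex, $g$ is automatically $\rho_2$-semiconvex for some $\rho_2\in[0,\sigma]$.

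**Definition 2.2.** For a differentiable, possibly nonconvex function $\psi$, let
$$D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$

Direct expansion gives

$$D_\psi(z,y)=D_\psi(z,x)+D_\psi(x,y)+\langle\nabla\psi(y)-\nabla\psi(x),x-z\rangle.\tag{2.1}$$

For $\psi\in C^2$, Taylor's formula gives

$$D_\psi(x,x+d)=\int_0^1s\,\langle\nabla^2\psi(x+sd)d,d\rangle\,ds.\tag{2.2}$$

The next lemma is due to Chen and Teboulle [7]. We include the proof because we do not assume that $\psi$ is convex.

**Lemma 2.1.** Let $\phi$ be proper and convex, let $\psi$ be differentiable, and let $x$ minimize $\phi+D_\psi(\cdot,y)$. Then

$$\phi(z)+D_\psi(z,y)\ge\phi(x)+D_\psi(x,y)+D_\psi(z,x)\qquad\text{for all }z.$$

*Proof.* Optimality gives $\nabla\psi(y)-\nabla\psi(x)\in\partial\phi(x)$. Add the subgradient inequality to (2.1). □

## 3 Transfer functions and examples

**Definition 3.1.** A function $q\in C^2(\mathbb R^n)$ is a *transfer function* for (1.1) if $f-q$ and $g+q$ are convex.

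In the setting of [9], $q=\frac{\rho_2}2\|\cdot\|^2$ is a transfer function. If $f\in C^2$, then $q=f$ is one, because $F$ is convex.

**Example 3.1.** Let $f(x)=\sum_i\log\cosh(x_i-b_i)$, and let $g$ be the SCAD penalty with parameters $a>2$ and $\lambda>0$ (see [9, Section 3.1]). Each summand of $g$ is $C^1$ apart from a convex kink at $0$. Its second derivative is $-1/(a-1)$ for $\lambda<|x_i|<a\lambda$ and zero on the other pieces. Hence $F$ is convex if $\cosh^2(|b_i|+a\lambda)\le a-1$ for all $i$, although $\rho_1=0<\rho_2$.

No quadratic transfer function exists here. Indeed, $\nabla^2f(x)\to0$ as all $x_i\to\infty$, so such a $q$ would be concave, and $g=(g+q)-q$ would be convex.

Every transfer function satisfies $\nabla^2q\preceq\rho I$ for some $\rho\le\sigma$. We fix such a $\rho$, and for FISTA we assume

$$0<\alpha\le1/\sigma,\qquad m:=1/\alpha-\rho>0.\tag{3.1}$$

This holds for every $\alpha\in(0,1/\sigma)$. Set

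$$h:=\frac1{2\alpha}\|\cdot\|^2-q,\qquad D:=D_h,\qquad\text{so that}\quad D(x,y)\ge\frac m2\|x-y\|^2.\tag{3.2}$$

**Lemma 3.1.** Under (3.1), $T$ is well defined, and for all $y,z$,

$$F(T(y))\le F(z)+D(z,y)-D(z,T(y)).\tag{3.3}$$

*Proof.* Let $\phi(x):=(g+q)(x)+(f-q)(y)+\langle\nabla(f-q)(y),x-y\rangle$. This function is convex and $\phi\le F$. Moreover,

$$\phi(x)+D(x,y)=g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\alpha}\|x-y\|^2\ge F(x).$$

The left side is strongly convex, and its minimizer is $T(y)$. Apply Lemma 2.1. □

## 4 Convergence and convergence rate of ISTA

No transfer function is needed in this section. Let $\psi:=\frac1{2\alpha}\|\cdot\|^2-f$. For $\alpha<1/\sigma$, ISTA is the Bregman proximal point method of [7] with kernel $\psi$. The following theorem also covers larger steps, for which $\psi$ may be nonconvex.

**Theorem 4.1.** Let $F$ be convex and $0<\alpha<2/(\sigma+\rho_2)$. Put

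$$\kappa:=\frac{\max\{\alpha\sigma-1,0\}}{2-\alpha(\sigma+\rho_2)}.$$

Then the ISTA sequence converges to a point of $S$, and $F(x_k)-F^*=o(1/k)$. With the convention $0\cdot\infty=0$,

$$F(x_k)-F^*\le\frac{D_\psi(x^*,x_0)+\kappa(F(x_0)-F^*)}k,\qquad k\ge1,\ x^*\in S.\tag{4.1}$$

*Proof.* Since $\rho_2\le\sigma$, we have $\mu:=1/\alpha-\rho_2>0$. The point $x_{k+1}$ minimizes the $\mu$-strongly convex function $F+D_\psi(\cdot,x_k)$. Put $w_k:=F(x_k)-F^*$, $B_0(z):=D_\psi(z,x_0)$ and

$$B_{k+1}(z):=F(z)+D_\psi(z,x_k)-F(x_{k+1})-D_\psi(x_{k+1},x_k).\tag{4.2}$$

Strong convexity and Lemma 2.1 give

$$B_{k+1}(z)\ge\frac\mu2\|z-x_{k+1}\|^2,\qquad B_{k+1}(z)\ge D_\psi(z,x_{k+1}).\tag{4.3}$$

Also $D_\psi(x,y)\ge\frac{1-\alpha\sigma}{2\alpha}\|x-y\|^2$. Taking $z=x_k$ in the first inequality of (4.3), we get

$$w_k-w_{k+1}\ge\frac{2-\alpha(\sigma+\rho_2)}{2\alpha}\|x_{k+1}-x_k\|^2.\tag{4.4}$$

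Hence $-D_\psi(x_{k+1},x_k)\le\kappa(w_k-w_{k+1})$. For $z\in S$, (4.2) and the second inequality of (4.3) now yield

$$w_{k+1}+B_{k+1}(z)+\kappa w_{k+1}\le B_k(z)+\kappa w_k.\tag{4.5}$$

Thus $\sum_{k\ge1}w_k\le B_0(z)+\kappa w_0$, and the monotonicity of $w_k$ gives (4.1). Summing (4.5) from $k=1$ shows that $\sum_{k\ge1}w_k$ is finite even if $w_0=\infty$. By monotonicity, $w_k=o(1/k)$.

By (4.3) and (4.5), the iterates are bounded. Let $x_{k_j}\to\bar x$. Lower semicontinuity gives $\bar x\in S$. By (4.4), $x_{k+1}-x_k\to0$, so (4.2) gives $B_{k_j+1}(\bar x)\to0$. The nonincreasing sequence $B_k(\bar x)+\kappa w_k$ therefore tends to zero, and (4.3) gives $x_k\to\bar x$. □

**Remark 4.1.** The range of $\alpha$ contains those of [9, Theorems 4.4 and 5.3]. For $\rho_1=\rho_2$, it appears in Bayram [3]. It cannot be enlarged: for $f(x)=\frac\sigma2x^2$, $g(x)=-\frac{\rho_2}2x^2$ and $2/(\sigma+\rho_2)\le\alpha<1/\rho_2$, ISTA multiplies $x$ by $(1-\alpha\sigma)/(1-\alpha\rho_2)\le-1$.

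## 5 Convergence rate of FISTA

In this section, $q$ is a transfer function with locally Lipschitz Hessian, and (3.1) holds.

### 5.1 Two basic inequalities

For $k\ge1$, write

$$\tau_k:=t_k-1,\quad\beta_k:=\frac{\tau_k}{t_{k+1}}\in[0,1),\quad d_k:=x_k-x_{k-1},\quad A_k:=\sum_{i=1}^kt_i,\quad A_0:=0.$$

By (1.3), $t_{k+1}^2-t_k^2=\theta t_{k+1}$ and $\theta/2\le t_{k+1}-t_k\le\theta$. Hence $\theta A_k=t_k^2-1+\theta$, and

$$\theta A_{k-1}=\tau_k(\tau_k+2-\theta),\qquad\theta A_{k+1}\beta_k^2\le\tau_k^2,\qquad A_k\ge k+\frac{\theta k(k-1)}4\ge\frac{\theta(k+1)^2}4.\tag{5.1}$$

For a fixed $x^*\in S$, define

$$w_k:=F(x_k)-F^*,\quad K_k:=D(x_{k-1},x_k),\quad P_k:=D(x^*,x_k),\quad Z_k:=P_k+\tau_k(P_k-P_{k-1}).$$

Note that

$$P_k=\frac1{t_k}Z_k+\Big(1-\frac1{t_k}\Big)P_{k-1}.\tag{5.2}$$

**Lemma 5.1.** Suppose $\nabla^2q$ is $H$-Lipschitz on the segment $[x_{k-1},y_{k+1}]$. Put $\varepsilon_k:=H\|d_k\|/m$ and $\eta_k:=H\|x_k-x^*\|/m$. Then

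$$w_{k+1}+K_{k+1}\le w_k+\beta_k^2(1+\varepsilon_k)K_k,\tag{5.3}$$

$$t_{k+1}w_{k+1}+Z_{k+1}\le Z_k+\tau_k(1+\beta_k)(1+\varepsilon_k+\eta_k)K_k.\tag{5.4}$$

*Proof.* Write $d=d_k$, $\beta=\beta_k$ and $y=y_{k+1}=x_k+\beta d$. Formula (2.2) expresses $K_k$, $D(x_k,y)$ and $D(x_k,x_{k-1})$ through the Hessians at $x_k-(1-s)d$, $x_k+s\beta d$ and $x_k-sd$, respectively. The last two points are within $\|d\|$ of the first. Since $H\|d\|^3/2\le\varepsilon_kK_k$, we obtain

$$D(x_k,y)\le\beta^2(1+\varepsilon_k)K_k,\qquad D(x_k,x_{k-1})\le(1+\varepsilon_k)K_k.$$

The first bound and (3.3) with $z=x_k$ prove (5.3).

Next, apply (2.1) to both $D(x^*,y)$ and $D(x^*,x_{k-1})$, with middle point $x_k$. This gives

$$D(x^*,y)-P_k-\beta(P_k-P_{k-1})=D(x_k,y)+\beta D(x_k,x_{k-1})+\langle v,x_k-x^*\rangle,$$

where $v:=\nabla h(y)-\nabla h(x_k)+\beta(\nabla h(x_{k-1})-\nabla h(x_k))$. The linear terms in the expansion of $v$ at $x_k$ cancel, so $\|v\|\le\frac H2\beta(1+\beta)\|d\|^2$. The right side is therefore at most $\beta(1+\beta)(1+\varepsilon_k+\eta_k)K_k$. By (3.3), $w_{k+1}+P_{k+1}\le D(x^*,y)$. Substituting this and multiplying by $t_{k+1}$ proves (5.4). □

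### 5.2 The $O(1/k^2)$ rate

Let $r:=\sqrt{2D(x^*,x_0)/m}$. Let $H$ be a Lipschitz constant of $\nabla^2q$ on the closed ball with center $x^*$ and radius $3r$, and put

$$\eta:=Hr/m.\tag{5.5}$$

These quantities do not depend on $\theta$. For two convex terms, extra damping is known to produce a dissipation term of order $k\|d_k\|^2$ [1, 6, 17]. We use such a term to absorb the errors in Lemma 5.1.

**Theorem 5.1.** Let $q$ be a transfer function with locally Lipschitz Hessian, let (3.1) hold, and suppose

$$\theta(1+2\eta)^2\le1.\tag{5.6}$$

Then the FISTA sequence (1.3) satisfies, for all $k\ge1$,

$$F(x_k)-F^*\le\frac{D(x^*,x_0)}{A_k}\le\frac{4D(x^*,x_0)}{\theta(k+1)^2}.\tag{5.7}$$

Moreover,

$$\|x_k-x^*\|\le r,\qquad\tau_k\|d_k\|\le2\sqrt\theta\,r,\qquad(1-\theta)\sum_{k\ge1}\tau_k\|d_k\|^2\le2\theta r^2.\tag{5.8}$$

*Proof.* Define

$$W_k:=Z_k+A_{k-1}K_k,\qquad V_k:=A_kw_k+W_k.$$

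We prove $V_k\le P_0$ by induction. By (3.3), $V_1=w_1+P_1\le P_0$. Suppose $V_l\le P_0$ for $1\le l\le k$. We omit the index $k$ on $\tau,\beta,d,\varepsilon$ and $K$.

*Step 1: localization.* Since $Z_l\le V_l\le P_0$, (5.2) gives $P_l\le P_0$ for $l\le k$. Hence $x_{k-1}$ and $x_k$ are within $r$ of $x^*$, and $y_{k+1}$ is within $3r$. So Lemma 5.1 applies, with $\eta_k\le\eta$ and $\varepsilon\le2\eta$.

*Step 2: a lower bound on $W_k$.* Put $u:=x_k-x^*$, $\Delta:=\nabla h(x_k)-\nabla h(x_{k-1})$ and $Q:=\nabla^2h(x_k)$. From (2.2) and (3.2),

$$\langle Qd,d\rangle\le2K+\tfrac H3\|d\|^3\le2K(1+\varepsilon/3),\qquad\langle Qu,u\rangle\le2P_k(1+\eta/3).$$

Also $\|\Delta-Qd\|\,\|u\|\le\frac H2\|d\|^2\|u\|\le\varepsilon\sqrt{KP_k}$. The Cauchy–Schwarz inequality for $Q$ and (5.6) give

$$|\langle\Delta,u\rangle|\le2\sqrt{KP_k}\Big(1+\frac{\varepsilon+\eta}6+\frac\varepsilon2\Big)\le2\sqrt{KP_k}\Big(1+\frac{3\eta}2\Big)\le2\sqrt{KP_k/\theta}.$$

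By (2.1) and the proof of Lemma 5.1,

$$P_k-P_{k-1}=\langle\Delta,u\rangle-D(x_k,x_{k-1})\ge\langle\Delta,u\rangle-(1+\varepsilon)K.$$

Since $\varepsilon\le2\eta\le1/\theta-1$, (5.1) gives

$$A_{k-1}-\tau(1+\varepsilon)=\tau^2/\theta+\tau(2/\theta-2-\varepsilon)\ge\tau^2/\theta.$$

Combining the last three displays, we obtain

$$W_k\ge\big(\sqrt{P_k}-\tau\sqrt{K/\theta}\big)^2\ge0.\tag{5.9}$$

As $W_k\le P_0$ and $P_k\le P_0$, it follows that $\tau\sqrt{K/\theta}\le2\sqrt{P_0}$. Thus $\tau\|d\|\le2\sqrt\theta\,r$.

*Step 3: decrease of $V_k$.* Add $A_k$ times (5.3) to (5.4). By (5.1),

$$A_k\beta^2+\tau(1+\beta)=A_{k+1}\beta^2+\tau\le\tau(\tau+\theta)/\theta.$$

Therefore

$$V_{k+1}-V_k\le\Big[\frac{\tau(\tau+\theta)}\theta(1+\varepsilon)+2\tau\eta-A_{k-1}\Big]K=\frac{\tau K}\theta\big[(\tau+\theta)\varepsilon+2\theta\eta-2(1-\theta)\big].$$

Step 2 gives $\tau\varepsilon\le2\sqrt\theta\,\eta$, and (5.6) gives $2\sqrt\theta\,\eta\le1-\sqrt\theta$. Hence

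$$(\tau+\theta)\varepsilon+2\theta\eta\le2\sqrt\theta\,\eta\,(1+2\sqrt\theta)\le(1-\sqrt\theta)(1+2\sqrt\theta)\le\tfrac32(1-\theta).$$

We conclude that

$$V_{k+1}\le V_k-\frac{1-\theta}{2\theta}\tau_kK_k,\tag{5.10}$$

which closes the induction.

Now (5.9) gives $A_kw_k\le P_0$, and (5.7) follows from (5.1). The first two bounds in (5.8) were obtained in Steps 1 and 2. The third follows by summing (5.10), since $V_k\ge0$. □

**Remark 5.1.** If $\rho_1\ge\rho_2$, take $q=\frac{\rho_2}2\|\cdot\|^2$. Then $\eta=0$ and $D(x^*,x_0)=\frac{1-\alpha\rho_2}{2\alpha}\|x_0-x^*\|^2$. With $\theta=1$, (5.7) becomes (1.4). Thus Theorem 5.1 contains [9, Theorems 6.1–6.3].

### 5.3 The $o(1/k^2)$ rate and convergence of the iterates

The next lemma adapts the summability argument of Attouch and Peypouquet [1].

**Lemma 5.2.** Suppose $\{x_k\}$ and $\{\tau_k\|d_k\|\}$ are bounded and $\sum\tau_k\|d_k\|^2<\infty$. Then $w_k=o(1/k^2)$, and $\{x_k\}$ converges to a point of $S$.

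*Proof.* Fix any $x^*\in S$ and a closed ball containing $x^*$ and all $x_k,y_k$. On this ball, $\nabla^2h$ is bounded and Lipschitz, and $D(x^*,\cdot)$ is Lipschitz. Hence $\sum t_kK_k<\infty$ and $Z_k$ is bounded. The last term of (5.4) is summable, so $Z_k$ converges and $\sum t_kw_k<\infty$.

Let $G_k:=t_k^2(w_k+K_k)$. Multiplying (5.3) by $t_{k+1}^2$ gives

$$G_{k+1}\le G_k+\theta t_{k+1}w_k+(\tau_k\varepsilon_k)\tau_kK_k.$$

The last two terms are summable, so $G_k$ converges. Its limit is zero, because $\sum G_k/t_k<\infty$ and $t_k\le k$. Thus $w_k=o(1/k^2)$ and $\tau_k\|d_k\|\to0$.

Consequently $P_k=Z_k+o(1)$ converges, for every $x^*\in S$. A cluster point of $\{x_k\}$ lies in $S$ by lower semicontinuity. Taking it as $x^*$ gives $P_k\to0$, and hence $x_k\to x^*$. □

By (5.8), Lemma 5.2 applies whenever (5.6) holds and $\theta<1$. The choice $q=f$ gives the following statement, which involves neither $\rho_1$ nor $\rho_2$.

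**Corollary 5.1.** Let $F$ be convex and let $\nabla^2f$ be locally Lipschitz.

(i) For every $\alpha\in(0,1/\sigma)$, every $x_0$ and all sufficiently small $\theta$, FISTA converges to a solution and $F(x_k)-F^*=o(1/k^2)$.

(ii) Suppose $\nabla^2f$ is $H$-Lipschitz and $\|x_0-x^*\|\le R$ for some $x^*\in S$. Then the same conclusions hold for $\theta=1/4$ and $\alpha=1/(2\sigma+4HR)$, and

$$F(x_k)-F^*\le\frac{24\sigma R^2+32HR^3}{(k+1)^2}.$$

*Proof.* Take $q=f$ and $\rho=\sigma$. Part (i) holds because $\eta$ does not depend on $\theta$. In (ii), $m=\sigma+4HR$ and $D(x^*,x_0)\le(3\sigma+4HR)R^2/2$. Thus $r\le\sqrt3R$ and $\eta<1/2$, so (5.6) holds. □

## 6 Sharpness of the damping condition

We now show that a condition of the type (5.6) is necessary, however small the gap $\rho_2-\rho_1>0$ is.

**Theorem 6.1.** Let $0\le\rho_1<\rho_2\le\sigma$, $0<\alpha\le1/\sigma$, $m:=1/\alpha-\rho_2>0$ and $\theta\in(0,1]$. Let

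$$\eta_0>25(1-\theta)/\theta.$$

For every $C>0$ there are a dimension $n$, a problem (1.1), points $x_0$ and $x^*\in S$, and an index $k$ such that:

(i) $F$ is convex, $g$ is $\rho_2$-semiconvex, and $f\in C^2$ has a Lipschitz Hessian with $\rho_1I\preceq\nabla^2f\preceq\rho_2I$;

(ii) for $q=f$ and $\rho=\rho_2$, we have $r=\|x_0-x^*\|\le2$ and $\eta\le\eta_0$;

(iii) FISTA satisfies $F(x_k)-F^*\ge C/k^2$.

For any given $\nu\in(0,1)$, the $\nu$-Hölder constant of $\nabla^2f$ can in addition be made arbitrarily small.

We prescribe a trajectory and then realize it with a maximum of affine functions, a standard device in convex interpolation [19]. One may think of the coordinates as particles whose masses are the diagonal entries of $\nabla^2h$. Each particle is accelerated, coasts, and is stopped. Its mass grows while it coasts, which creates energy.

### 6.1 The trajectory

Put

$$a:=1+2/\theta,\qquad b:=4\eta_0/15,\qquad c:=5a/3-b/2.$$

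The assumption on $\eta_0$ says exactly that $c<5$. Since $t_{k+1}-t_k\to\theta/2$, we have

$$k(1-\beta_k)\to a.\tag{6.1}$$

Also, $\beta_k=(1-1/t_k)\sqrt{1-\theta/t_{k+1}}$ is nondecreasing. For $u\ge1$, define

$$E(u):=u^{-2c/5}\exp\big(-\tfrac c5(1-u^{-3})\big),\quad s(u):=\sqrt{\tfrac15(2+3u^{-3})E(u)},\quad\Pi(u):=\tfrac35(1-u^{-3})E(u).$$

Then $s(1)=1$, $\Pi(1)=0$, $\Pi'(1)>0$, and $\Pi>0$ on $(1,\infty)$. Using $E=\Pi+s^2$ and $c<5$, we find

$$(\Pi+s^2)'=-\frac{cs^2}u,\qquad\Pi<\frac32s^2,\qquad u^2s(u)^2\ge\frac2{5\mathrm e},\qquad\lim_{u\to\infty}u^2\Pi(u)=\infty.\tag{6.2}$$

Fix an integer $\Lambda\ge2$ with $m\Lambda^2\Pi(\Lambda)>C$. For a large integer $N$, let

$$J:=(\Lambda-1)N,\qquad k_j:=N^3+jN^2,\qquad u_j:=1+j/N,\qquad s_j:=s(u_j)\qquad(0\le j\le J).$$

All asymptotic estimates below are for $N\to\infty$ and are uniform in the other indices. The numbers $s_j$ are bounded above and bounded away from zero.

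We work in $\mathbb R^{J+2}$, with basis $\mathbf e_0,\dots,\mathbf e_{J+1}$ and coordinates $x^{(i)}$. *Block* $-1$ consists of the indices $1\le k\le k_0$. For $0\le j<J$, *block* $j$ consists of $k_j<k\le k_{j+1}$. Set $x_0=d_0=0$ and $\beta_0=0$. For $k$ in block $j$, define

$$d_k:=\beta_{k-1}d_{k-1}+\xi^j,\qquad x_k:=x_{k-1}+d_k,\qquad y_k:=x_k-\xi^j,\tag{6.3}$$

where

$$\xi^{-1}:=p\big((1+N^{-1/2})\mathbf e_0+\mathbf e_1\big),\qquad\xi^j:=-p_j\mathbf e_j+p_j'\mathbf e_{j+2}\quad(j\ge0).$$

Thus $y_k$ obeys the extrapolation rule in (1.3). Write $U_k:=N^3d_k$. The positive numbers $p,p_j,p_j'$ are determined successively by

$$U_{k_0}^{(1)}=1,\qquad U_{k_{j+1}}^{(j)}=0,\qquad U_{k_{j+1}}^{(j+2)}=s_{j+1}.$$

In block $j\ge0$, only the coordinates $j,j+1,j+2$ move. All coordinates of $x_k$ are nondecreasing in $k$. Indeed, if $d_k^{(j)}$ became negative in block $j$, it would stay negative, whereas it ends at zero.

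By (6.1), a product of at most $2N^2$ factors $\beta_k$ with $k\ge k_0$ is $1+O(1/N)$. Solving (6.3) therefore gives $N^5p_j=s_j+o(1)$ and $N^5p_j'=s_j+o(1)$. For $k=k_j+\lambda N^2$ with $0\le\lambda\le1$, it also gives

$$U_k^{(j)}=s_j(1-\lambda)+o(1),\qquad U_k^{(j+1)}=s_j+o(1),\qquad U_k^{(j+2)}=s_j\lambda+o(1).\tag{6.4}$$

### 6.2 The kernel

For $1\le i\le J$, coordinate $i$ coasts during block $i-1$. It sweeps the interval $I_i:=[x_{k_{i-1}}^{(i)},x_{k_i}^{(i)}]$, of length $(s_i+o(1))/N$. Put $\delta_i:=b/(Nu_i)$.

Let $h_i''$ be the continuous function that equals $1$ to the left of $I_i$, equals $1+\delta_i$ to its right, and is affine on $I_i$. Let $h_0''=h_{J+1}''=1$ and $\delta_0:=0$. Choose any second antiderivatives $h_i$, and define $\hat h(x):=\sum_ih_i(x^{(i)})$.

The Hessian of $\hat h$ is diagonal, and $I\preceq\nabla^2\hat h\preceq(1+b/N)I$. By (6.2),

$$\operatorname{Lip}(\nabla^2\hat h)=\max_i\frac{\delta_i}{|I_i|}\le b\sqrt{5\mathrm e/2}+o(1).\tag{6.5}$$

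While coordinate $i\in\{1,\dots,J\}$ is accelerated, $y_k^{(i)}<x_k^{(i)}\le\min I_i$. While it is stopped, $y_k^{(i)}>x_k^{(i)}\ge\max I_i$. At all other times, $y_k^{(i)}=x_k^{(i)}$. Hence, for $k$ in block $j$,

$$\nabla\hat h(y_k)-\nabla\hat h(x_k)=v^j,\tag{6.6}$$

where $v^{-1}:=-\xi^{-1}$ and $v^j:=(1+\delta_j)p_j\mathbf e_j-p_j'\mathbf e_{j+2}$ for $j\ge0$.

### 6.3 The objective

Define $\omega_k$ for $0\le k\le k_J$ by $\omega_{k_0}:=0$ and

$$\omega_k-\omega_{k-1}:=\langle v^j,d_k\rangle\qquad\text{for }k\text{ in block }j.$$

Write $\Omega_k:=N^6\omega_k$.

**Lemma 6.1.** We have $\Omega_{k_j}=\Pi(u_j)+o(1)$. For large $N$, all $\omega_k$ are nonnegative.

*Proof.* In block $j\ge0$, only coordinates $j$ and $j+2$ contribute to $\Omega_k-\Omega_{k-1}$. Let $U$ denote either of these components, with $\mu=1+\delta_j$ or $\mu=1$, respectively. Its contribution is

$$\mu(\beta_{k-1}U_{k-1}-U_k)U_k=\frac\mu2\Big[U_{k-1}^2-U_k^2-(1-\beta_{k-1}^2)U_{k-1}^2-(\beta_{k-1}U_{k-1}-U_k)^2\Big].$$

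The last square is $O(N^{-4})$. By (6.1), $1-\beta_{k-1}^2=(2a+o(1))/(N^3u_j)$. By (6.4), the sum of $U_{k-1}^2$ over the block is $N^2(s_j^2/3+o(1))$. Summation gives

$$\Omega_{k_{j+1}}-\Omega_{k_j}=\frac{1+\delta_j}2\big(U_{k_j}^{(j)}\big)^2-\frac{s_{j+1}^2}2-\frac{2as_j^2}{3Nu_j}+o(1/N).\tag{6.7}$$

For $j=0$, we have $U_{k_0}^{(0)}=1+N^{-1/2}$, so (6.7) equals $N^{-1/2}+O(1/N)$. For $j\ge1$, coasting through block $j-1$ gives $U_{k_j}^{(j)}=s_{j-1}\big(1-a/(Nu_j)\big)+o(1/N)$. By (6.2), (6.7) then equals

$$\frac{s_{j-1}^2-s_{j+1}^2}2+\Big(\frac b2-a-\frac{2a}3\Big)\frac{s_j^2}{Nu_j}+o(1/N)=\frac{\Pi'(u_j)+o(1)}N.$$

Summing over $j$ proves the first assertion.

Choose $\bar u\in(1,\Lambda)$ with $\Pi'>0$ on $[1,\bar u]$. For large $N$, the increments (6.7) are positive while $u_j\le\bar u$. On $[\bar u,\Lambda]$, $\Pi$ has a positive minimum. Thus $\omega_{k_j}\ge0$ for all $j$.

Within block $j\ge0$, we have $\langle v^j,d_k\rangle=\beta_{k-1}\langle v^j,d_{k-1}\rangle+\langle v^j,\xi^j\rangle$ and $\langle v^j,\xi^j\rangle<0$. Once an increment of $\omega$ is nonpositive, the later ones in that block are negative. Hence $\omega_k\ge\min\{\omega_{k_j},\omega_{k_{j+1}}\}\ge0$. In block $-1$, $\omega_k$ decreases to zero. □

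Define the affine functions

$$\ell_{-1}(x):=\langle v^{-1},x-x_{k_0}\rangle,\qquad\ell_j(x):=\omega_{k_j}+\langle v^j,x-x_{k_j}\rangle\quad(0\le j<J),$$

and the convex function $\Phi:=\max\{0,\ell_{-1},\dots,\ell_{J-1}\}$.

**Lemma 6.2.** For large $N$ and $k$ in block $j$, we have $\Phi(x_k)=\omega_k$ and $v^j\in\partial\Phi(x_k)$.

*Proof.* By construction, $\ell_j(x_k)=\omega_k\ge0$ on block $j$. It remains to prove $\ell_j(x_k)\le\omega_k$ for all other $k$. For $j=-1$, this holds because $\ell_{-1}(x_k)\le0$ when $k\ge k_0$.

Let $j\ge0$. By (6.4), the increments of $\Omega_k$ and $N^6\ell_j(x_k)$ are as follows, in units of $s_j^2/N^2$ and up to $o(1)$. Here $\lambda$ is the relative position within the block, and only blocks with indices in $[0,J-1]$ are considered.

| block | $j-2$ | $j-1$ | $j+1$ | $j+2$ |
|---|---|---|---|---|
| $\Omega_k$ | $1-2\lambda$ | $1-2\lambda$ | $1-2\lambda$ | $1-2\lambda$ |
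| $N^6\ell_j(x_k)$ | $\lambda$ | $1$ | $-1$ | $\lambda-1$ |

The quantity $\Gamma_k:=N^6(\omega_k-\ell_j(x_k))/s_j^2$ vanishes on $[k_j,k_{j+1}]$. Sum the increments outward from this interval, in either direction, over indices $k\in[k_0,k_J]$. For $0<\lambda\le1$, we obtain

$$\Gamma_k=\begin{cases}\lambda\,(2-\lambda+o(1))&\text{at distance }\lambda N^2,\\[2pt]1+2\lambda-\frac32\lambda^2+o(1)&\text{at distance }(1+\lambda)N^2.\end{cases}$$

Both expressions are positive for large $N$.

At distance $2N^2$, we have $\Gamma_k=3/2+o(1)$. There, Lemma 6.1 and (6.2) give

$$N^6\ell_j(x_k)=\Pi(u_j)-\tfrac32s_j^2+o(1)<0.$$

The value $\ell_j(x_k)$ is constant for $k\ge k_{j+3}$ and, if $j\ge2$, for $k\le k_{j-2}$. So $\ell_j(x_k)<0\le\omega_k$ on these ranges.

The remaining case is $j\in\{0,1\}$ and $k\le k_0$. There, coordinate $j$ increases and coordinate $j+2$ is at rest. Hence $\ell_j(x_k)\le\ell_j(x_{k_0})\le\omega_{k_0}=0\le\omega_k$. □

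### 6.4 Proof of Theorem 6.1

Set

$$f:=\frac1{2\alpha}\|\cdot\|^2-m\hat h,\qquad g:=m\Phi-f,\qquad x^*:=x_{k_0}.$$

Then $F=m\Phi$ is convex and nonnegative, and $F(x^*)=0$. Moreover, $(\rho_2-mb/N)I\preceq\nabla^2f\preceq\rho_2I$. This proves (i) for large $N$.

For $q=f$, we have $h=m\hat h$. Since $\nabla^2\hat h=I$ on $[x_0,x^*]$, it follows that $r=\|x_0-x^*\|$. As $\beta_k$ is nondecreasing, so is $\|d_k\|$ in block $-1$. Thus $r\le k_0\|d_{k_0}\|=\sqrt2+o(1)$. By (6.5), for large $N$,

$$\eta\le b\sqrt{5\mathrm e}+o(1)<\tfrac{15}4b=\eta_0.$$

This proves (ii).

The point $T(y)$ is the unique minimizer of $\Phi+D_{\hat h}(\cdot,y)$. By (6.6) and Lemma 6.2, $T(y_k)=x_k$ for $1\le k\le k_J$. So (6.3) is the FISTA trajectory. At $k=k_J=\Lambda N^3$, Lemma 6.1 gives

$$k^2(F(x_k)-F^*)=m\Lambda^2\Pi(\Lambda)+o(1)>C,$$

which proves (iii).

Finally, $\nabla^2f$ has oscillation $O(1/N)$ and Lipschitz constant $O(1)$. Its $\nu$-Hölder constant is therefore $O(N^{\nu-1})$, which tends to zero. □

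**Remark 6.1.** Let $\eta^*(\theta)$ be the supremum of those $\eta_0$ for which $k^2(F(x_k)-F^*)/D(x^*,x_0)$ is bounded over all $k$, all dimensions and all problems with $\eta\le\eta_0$. Theorems 5.1 and 6.1 give

$$\frac{1-\theta}{2\sqrt\theta\,(1+\sqrt\theta)}\le\eta^*(\theta)\le\frac{25(1-\theta)}\theta.$$

In particular, $\eta^*(1)=0$. With the classical momentum, an arbitrarily small variation of the Hessian destroys the uniform $O(1/k^2)$ bound.

## 7 Conclusions

Convexity of the sum is enough for ISTA. It is also enough for FISTA, provided there is a transfer function with locally Lipschitz Hessian and the momentum is damped accordingly. For a dimension-free $O(1/k^2)$ bound, the damping cannot be omitted, and the Lipschitz bound cannot be replaced by a Hölder bound.

Two questions remain open. As $\theta\to0$, our bounds on $\eta^*(\theta)$ have the different orders $\theta^{-1/2}$ and $\theta^{-1}$. Also, the dimension in Theorem 6.1 depends on $C$, and we do not determine the threshold in a fixed dimension.

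## Appendix: FISTA when $\eta$ is unknown

The following rule uses only the iterates.

> **Stage $i=1,2,\dots$** Run (1.3) with $\theta=4^{-i}$ and $t_1=1$, starting from the last iterate of the previous stage (from $x_0$ if $i=1$). End the stage at the first $k$ for which $\tau_k\|d_k\|>1$ or $\sum_{l\le k}\tau_l\|d_l\|^2>2^{-i}$.

**Theorem A.1.** Suppose (1.1) has a transfer function whose Hessian is bounded and Lipschitz on $\mathbb R^n$, and let $0<\alpha<1/\sigma$. Then only finitely many stages occur, the iterates converge to a solution, and $F(x_k)-F^*=o(1/k^2)$.

*Proof.* Let $\nabla^2h$ be $H$-Lipschitz with $\nabla^2h\preceq MI$, and fix $x^*\in S$. Consider any finite initial part of the run. Let $\bar P$ be the largest value of $D(x^*,\cdot)$ at its iterates, and put $\bar r:=\sqrt{2\bar P/m}$. On this part, $\varepsilon_l+\eta_l\le3H\bar r/m$ and $K_l\le\frac M2\|d_l\|^2$.

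Let $P^{(i)}$ be the value of $D(x^*,\cdot)$ at the start of stage $i$. Every index $k$ of this stage satisfies $\sum_{l<k}\tau_l\|d_l\|^2\le2^{-i}$. Since $Z_1\le P^{(i)}$, summing (5.4) gives

$$Z_k\le P^{(i)}+M(1+3H\bar r/m)\,2^{-i}.$$

By (5.2), $P_k$ obeys the same bound. Summing over the stages yields

$$\tfrac m2\bar r^2=\bar P\le P^{(1)}+M(1+3H\bar r/m).$$

Hence $\bar r\le R$ for a constant $R$ that does not depend on the part considered.

For all sufficiently large $i$, condition (5.6) therefore holds at the start of stage $i$, if that stage is reached. By (5.8), such a stage satisfies

$$\tau_k\|d_k\|\le2^{1-i}R\le1,\qquad\sum_l\tau_l\|d_l\|^2\le3\cdot4^{-i}R^2\le2^{-i},$$

so it never ends. Thus there is a final stage. Its iterates are bounded and never meet the stopping test, so Lemma 5.2 applies. □
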